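# Skellam Mixture Mechanism: a Short Proof of Rényi Differential Privacy

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Secure aggregation operates on integers, so the noise that makes federated learning differentially private has to be discrete. The *Skellam mixture mechanism* (SMM) of Bao et al. meets this requirement and accepts real-valued inputs. The original proof of its privacy guarantee relies on imported facts about Bessel functions, seven auxiliary lemmata, and a case analysis on the value of the noise.

We give a self-contained proof of the same guarantee, with the same constants and range of parameters, in about one page. The main observation is that the privacy loss of shifted Skellam noise is bounded, at every outcome, by an odd function plus a constant. The proof needs one lemma, which says that a conditional variance is nonnegative. It uses no Bessel functions and no case analysis on the noise. A few additional lines yield a sharper bound for integer shifts that holds at every Rényi order above one.

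## 1 INTRODUCTION

In federated learning with distributed differential privacy, each participant perturbs her own update, and a cryptographic protocol reveals only the sum. Skellam noise suits this setting because it is integer-valued and a sum of independent Skellam variables is again Skellam [1, 7]. Bao et al. [3] proposed SMM, which handles a real input by randomly centering the noise at one of the two adjacent integers. Their main theorem ([3, Theorem 5 and Corollary 1]) states that SMM satisfies Rényi differential privacy, with a bound within a constant factor of the Gaussian one.

Most of the work in that theorem is a bound on the Rényi divergence between a Skellam variable and its integer shift [3, Theorem 3]. For Gaussian noise, such a bound is immediate. The privacy loss is a linear function of the noise plus a constant, so its exponential moments are given by the moment generating function. For Skellam noise, the privacy loss is the logarithm of a ratio of Bessel functions. Existing Rényi analyses [1, 3] estimate this ratio separately on several ranges of outcomes.

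**Our Contributions.** We show that the Gaussian argument needs only a small change: the linear function is replaced by an *odd* one. Let $p$ be the mass function of symmetric Skellam noise of variance $2\mu$. For all integers $z$ and $s\ge 0$, we prove

$$\log\frac{p(z)}{p(z+s)}\le s\cdot\operatorname{arcsinh}\frac{z}{2\mu}+\frac{s(s+1)}{4\mu}.$$

The exponential moments of an odd function of symmetric noise depend only on the absolute value of that function. Since $|\operatorname{arcsinh}y|\le|y|$, we can then drop the arcsinh and finish as in the Gaussian case. One application of convexity passes from integer shifts to SMM, in every dimension and for both directions of the divergence.

Section 3 states the results of [3] that we reprove, and Section 4 states an extension. The complete proof of the main theorem consists of Appendices A.1, A.2, and B.

## 2 PRELIMINARIES

### 2.1 Skellam Distribution

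For $\mu>0$, we write $Z\sim Sk(\mu,\mu)$ if $Z=U-V$, where $U$ and $V$ are independent Poisson variables of mean $\mu$. The mass function $p(k)=\Pr[Z=k]$ is even and positive on $\mathbb Z$. Multiplying the two Poisson moment generating functions gives

$$\mathbb E\cosh(uZ)=\mathbb E\,e^{uZ}=\exp\big(2\mu(\cosh u-1)\big),\qquad u\in\mathbb R. \tag{1}$$

The sum of $n$ independent $Sk(\lambda,\lambda)$ variables follows $Sk(n\lambda,n\lambda)$. We write $Sk^d(\mu,\mu)$ for the law of a vector with $d$ independent $Sk(\mu,\mu)$ coordinates.

### 2.2 Rényi Divergence

DEFINITION 1 (RÉNYI DIVERGENCE [4]). *Let $\alpha>1$, and let $A$ and $B$ be random vectors with positive mass functions $P$ and $Q$ on $\mathbb Z^d$. Define*

$$\Phi_\alpha(A,B)=\sum_{k\in\mathbb Z^d}P(k)^\alpha Q(k)^{1-\alpha},\qquad D_\alpha(A\parallel B)=\frac{\log\Phi_\alpha(A,B)}{\alpha-1}.$$

Three standard properties follow directly from this formula.

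- **Invariance.** Translating or negating both arguments leaves $\Phi_\alpha$ unchanged.
- **Additivity.** If each argument has independent coordinates, the sum factorizes, so $D_\alpha$ adds over the coordinates.
- **Joint convexity.** $\Phi_\alpha$ is convex in the pair $(P,Q)$, because $(a,b)\mapsto b\,(a/b)^\alpha$ is the perspective of the convex function $y\mapsto y^\alpha$.

### 2.3 Differential Privacy

Two datasets are *neighboring* if one consists of the other together with one extra record.

DEFINITION 2 (RÉNYI DIFFERENTIAL PRIVACY [5]). *A mechanism $\mathcal M$ is $(\alpha,\tau)$-RDP if every ordered pair of neighboring datasets $X,X'$ has $D_\alpha(\mathcal M(X)\parallel\mathcal M(X'))\le\tau$.*

## 3 SKELLAM MIXTURE MECHANISM

Section 3.1 describes the mechanism. Section 3.2 treats integer shifts of Skellam noise, and Section 3.3 gives the main theorem.

### 3.1 Skellam Mixture Noise

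For $x\in\mathbb R^d$, let $R(x)$ be the random integer vector with independent coordinates whose $j$-th coordinate equals $\lfloor x_j\rfloor+1$ with probability $x_j-\lfloor x_j\rfloor$, and $\lfloor x_j\rfloor$ otherwise. In SMM [3, Algorithms 1 and 2], each of $n$ participants applies $R$ to her record and adds $Sk^d(\lambda,\lambda)$ noise. All random choices are independent. Secure aggregation releases

$$\mathcal M(X)=\sum_{x\in X}R(x)+Z,\qquad Z\sim Sk^d(n\lambda,n\lambda). \tag{2}$$

As in the analysis of [3, Appendices C.2–C.4], the aggregate noise has the same law on two neighboring datasets. That is, $n\lambda$ is a fixed parameter, and removing a record does not remove a share of the noise. The theorem requires this convention: otherwise even a zero record would change the output distribution, whereas the bound below vanishes with $c$.

### 3.2 Privacy of Skellam Noise

THEOREM 1 (INTEGER SHIFTS [3, Theorem 3]). *Let $Z\sim Sk(\mu,\mu)$, and let $s$ be an integer with $|s|\le\Delta_\infty$. If $1<\alpha<2\mu/\Delta_\infty+1$, then*

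$$D_\alpha(s+Z\parallel Z)=D_\alpha(Z\parallel s+Z)\le\frac{1.09\alpha+0.91}{2}\cdot\frac{s^2}{2\mu}.$$

The proof is in Appendix A.1. Additivity immediately gives the vector form.

COROLLARY 1 ([3, Theorem 4]). *Let $Z\sim Sk^d(\mu,\mu)$, and let $s\in\mathbb Z^d$ have $\|s\|_\infty\le\Delta_\infty$. If $1<\alpha<2\mu/\Delta_\infty+1$, then*

$$D_\alpha(s+Z\parallel Z)=D_\alpha(Z\parallel s+Z)\le\frac{1.09\alpha+0.91}{2}\cdot\frac{\|s\|_2^2}{2\mu}.$$

### 3.3 Privacy of the Skellam Mixture Mechanism

The following is the main theorem. It is Theorem 5 of [3] when $d=1$, and Corollary 1 of [3] for general $d$.

THEOREM 2 (PRIVACY OF SMM). *Assume that every record $x\in\mathbb R^d$ satisfies*

$$\sum_{j=1}^d\big(x_j^2+q_j-q_j^2\big)\le c\quad\text{and}\quad\max_j\,\lceil|x_j|\rceil\le\Delta_\infty, \tag{3}$$

*where $q_j=|x_j|-\lfloor|x_j|\rfloor$. Let $\alpha>1$ be a real number with*

$$\alpha<\frac{2n\lambda}{\Delta_\infty}+1\quad\text{and}\quad 10.9\alpha^2-1.8\alpha-9.1<\frac{4n\lambda}{\Delta_\infty^2}. \tag{4}$$

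*Then the mechanism in Eq. (2) is $(\alpha,\tau)$-RDP with*

$$\tau=\frac{1.2\alpha+1}{2}\cdot\frac{c}{2n\lambda}.$$

The proof is in Appendix A.2. The hypotheses have a simple meaning. The sum in Eq. (3) is $\mathbb E\|R(x)\|_2^2$. The first condition in Eq. (4) lets us apply Corollary 1 to each outcome of $R(x)$. The second keeps the resulting exponent below $0.1$ in each coordinate, so that averaging over the outcomes costs a factor of at most $1.1$.

Bao et al. use Theorem 2 as a black box in their subsequent analysis of subsampling and composition, which we do not revisit.

## 4 SKELLAM NOISE AT ALL ORDERS

This section is not needed for Theorem 2. The restriction on $\alpha$ and the constant $1.09$ in Theorem 1 both arise from bounding arcsinh by its tangent at the origin. Choosing a different tangent removes them.

THEOREM 3. *Let $Z\sim Sk^d(\mu,\mu)$. For every $s\in\mathbb Z^d$ and every real $\alpha>1$,*

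$$D_\alpha(s+Z\parallel Z)\le\frac{\alpha\|s\|_2^2+\|s\|_1}{4\mu}\le\frac{\alpha+1}{2}\cdot\frac{\|s\|_2^2}{2\mu}.$$

The proof is in Appendix A.3. Since $\alpha+1<1.09\alpha+0.91$, this strengthens Corollary 1, and it requires no $\mathcal L_\infty$ bound on the shift.

## 5 RELATED WORK

**Ratio bounds [2, 6, 8].** Our only lemma, Lemma 1 in Appendix B, is a known inequality. It is a bound of Amos [2] on ratios of modified Bessel functions, and it appears for all integer indices as [3, Lemma 6]. Shvets [6, Lemma B.1] gives a two-sided version for unequal Poisson means, using Poisson integration by parts. The conditional law in our proof is, up to a shift, the Bessel distribution studied by Yuan and Kalbfleisch [8]. We claim no novelty for the lemma or for deriving it from the moments of that law. We prove it so that no difficulty is left inside a citation.

**Skellam mechanism [1, 7].** Valovich and Aldà [7] proved $(\epsilon,\delta)$-privacy for Skellam noise by multiplying bounds on consecutive ratios, a step that we also use. For integer $\alpha>1$, Agarwal, Kairouz, and Liu [1, Theorem 3.5] proved, in our notation,

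$$D_\alpha(s+Z\parallel Z)\le\frac{\alpha s^2}{4\mu}+\min\left\{\frac{(2\alpha-1)s^2+6|s|}{16\mu^2},\ \frac{3|s|}{4\mu}\right\}.$$

Their proof combines sharper two-sided Bessel estimates, the Lipschitz property of arcsinh, and a case analysis on signs. Theorem 3 reduces the second term of the minimum by a factor of three and covers real orders. Their first term remains better when $\mu$ is large.

**Comparison with the original proof [3].** To our knowledge, the proof of Bao et al. is the only earlier proof of Theorem 2. It imports Amos's inequality and a Bessel recurrence (their Lemma 6), and splits the Rényi sum into tails and a central part. The tails are paired by symmetry and estimated with three further inequalities (Lemmata 7–9). The central part is divided into three ranges (Lemma 10). The mixture is then handled by a reduction to all-zero datasets and by separate bounds for the two directions of the divergence (Lemmata 4 and 5).

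We retain from [3] the use of symmetry and of the moment generating function, as well as the two numerical estimates that produce $1.09$ and $1.1$. The new step is to apply the Lipschitz bound *before* using symmetry, comparing every factor of the likelihood ratio with the bound at the single point $z$. This produces an odd function plus a constant on all of $\mathbb Z$, which removes the splitting of the sum and the need for their Lemmata 7–10. For the mixture, joint convexity of $\Phi_\alpha$ replaces both of their Lemmata 4 and 5.

## 6 CONCLUSION

The privacy guarantee of SMM follows from the nonnegativity of a variance, the fact that arcsinh is odd and 1-Lipschitz, and convexity. The same argument bounds the divergence of integer shifts at all orders above one. For real inputs, our proof still uses Eq. (4), and we leave open whether that condition can be dropped.

## REFERENCES

[1] N. Agarwal, P. Kairouz, and Z. Liu. The Skellam mechanism for differentially private federated learning. *NeurIPS*, 2021. arXiv:2110.04995.

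[2] D. E. Amos. Computation of modified Bessel functions and their ratios. *Mathematics of Computation* 28:239–251, 1974.

[3] E. Bao, Y. Zhu, X. Xiao, Y. Yang, B. C. Ooi, B. H. M. Tan, and K. M. M. Aung. Skellam mixture mechanism: a novel approach to federated learning with differential privacy. *PVLDB* 15, 2022. Numbering follows the full version, arXiv:2212.04371.

[4] T. van Erven and P. Harremoës. Rényi divergence and Kullback–Leibler divergence. *IEEE Transactions on Information Theory* 60(7):3797–3820, 2014.

[5] I. Mironov. Rényi differential privacy. *IEEE CSF*, 2017.

[6] A. Shvets. Minimax binary counting under shuffle privacy: Poisson limits and randomized-response optimality. arXiv:2603.10073, version of October 2026.

[7] F. Valovich and F. Aldà. Computational differential privacy from lattice-based cryptography. arXiv:1710.02036, 2017.

[8] L. Yuan and J. D. Kalbfleisch. On the Bessel distribution and related problems. *Annals of the Institute of Statistical Mathematics* 52:438–447, 2000.

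## Appendix A PROOFS

Throughout, let $t=\alpha-1$ and

$$h(k)=\operatorname{arcsinh}\frac{k}{2\mu}.$$

The function $h$ is odd. It is also $\frac1{2\mu}$-Lipschitz, since $\operatorname{arcsinh}'y=(1+y^2)^{-1/2}\in(0,1]$. In particular, $|h(k)|\le|k|/(2\mu)$.

### A.1 Proof of Theorem 1

PROOF. Translation and then negation give $\Phi_\alpha(Z,s+Z)=\Phi_\alpha(-s+Z,Z)=\Phi_\alpha(s+Z,Z)$, since $Z$ is symmetric. Hence the two divergences agree, and we may assume $s\ge0$.

Lemma 1 states that $\log\frac{p(k-1)}{p(k)}\le h(k)$ for all $k\in\mathbb Z$. Summing over $k=z+1,\dots,z+s$ and using $h(z+i)\le h(z)+i/(2\mu)$, we obtain, for every $z\in\mathbb Z$,

$$\log\frac{p(z)}{p(z+s)}\le\sum_{i=1}^s h(z+i)\le s\,h(z)+\frac{s(s+1)}{4\mu}.$$

Because $h$ is odd, $h(Z)$ is symmetric, so $\mathbb E\,e^{ts\,h(Z)}=\mathbb E\cosh(ts\,h(Z))$. Therefore

$$\Phi_\alpha(s+Z,Z)=\mathbb E\left[\left(\frac{p(Z)}{p(Z+s)}\right)^{t}\right]\le e^{ts(s+1)/(4\mu)}\;\mathbb E\cosh\big(ts\,h(Z)\big). \tag{5}$$

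Let $u=ts/(2\mu)$, which lies in $[0,1]$ by hypothesis. Since $|ts\,h(Z)|\le u|Z|$, Eq. (1) yields

$$\mathbb E\cosh\big(ts\,h(Z)\big)\le\mathbb E\cosh(uZ)=e^{2\mu(\cosh u-1)}\le e^{1.09\mu u^2}.$$

The last step uses $2(\cosh u-1)\le2(\cosh1-1)u^2\le1.09u^2$, which follows from the power series of $\cosh$. Substituting into Eq. (5) and using $s\le s^2$,

$$D_\alpha(s+Z\parallel Z)\le\frac{s(s+1)+1.09\,ts^2}{4\mu}\le\frac{(1.09\alpha+0.91)\,s^2}{4\mu}.\qquad\square$$

### A.2 Proof of Theorem 2

PROOF. Let $\mu=n\lambda$ and $\kappa=t(1.09\alpha+0.91)/(4\mu)$. Since $10.9\alpha^2-1.8\alpha-9.1=10\,t\,(1.09\alpha+0.91)$, the second condition in Eq. (4) says that $\kappa\Delta_\infty^2<0.1$.

Let $x$ be the record in which two neighboring datasets differ, and let $S=R(x)$. The coordinate $S_j$ has mean $x_j$ and variance $q_j(1-q_j)$. Hence Eq. (3) gives $\sum_j\mathbb E S_j^2\le c$ and $|S_j|\le\Delta_\infty$.

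The two outputs are distributed as $W+Z$ and $W+S+Z$, where $W$ is the sum of the rounded common records, and $W,S,Z$ are independent. The pair $(W,S)$ takes finitely many values. For each fixed value, invariance and Corollary 1 bound $\Phi_\alpha$ of the two outputs, in either order, by $e^{\kappa\|S\|_2^2}$. By joint convexity and the independence of the $S_j$, for either ordering $X,X'$ of the datasets,

$$\Phi_\alpha\big(\mathcal M(X),\mathcal M(X')\big)\le\mathbb E\,e^{\kappa\|S\|_2^2}=\prod_{j=1}^d\mathbb E\,e^{\kappa S_j^2}\le\prod_{j=1}^d\big(1+1.1\kappa\,\mathbb E S_j^2\big)\le e^{1.1\kappa c}.$$

Here we used $e^y\le1+y+y^2\le1+1.1y$ for $0\le y\le0.1$. Taking logarithms, dividing by $t$, and recalling that $\alpha>1$,

$$D_\alpha\big(\mathcal M(X)\parallel\mathcal M(X')\big)\le\frac{(1.199\alpha+1.001)\,c}{4n\lambda}\le\frac{(1.2\alpha+1)\,c}{4n\lambda}.\qquad\square$$

### A.3 Proof of Theorem 3

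PROOF. By additivity and symmetry, it suffices to treat $d=1$ and $s\ge0$. Eq. (5) was derived without any restriction on $t>0$. Let $\theta=ts$, and choose $a\ge0$ with $\theta=2\mu a\cosh a$. Since arcsinh is concave on $[0,\infty)$,

$$\operatorname{arcsinh}y\le a+\frac{y-\sinh a}{\cosh a}\qquad(y\ge0).$$

Multiplying by $\theta$ gives $\theta|h(k)|\le a|k|+b$ for all $k$, where $b=\theta a-2\mu a\sinh a$. Taking $k=0$ shows that $b\ge0$, so $\cosh(\theta h(k))\le e^b\cosh(ak)$. By Eq. (1),

$$\log\mathbb E\cosh\big(\theta h(Z)\big)\le b+2\mu(\cosh a-1)=\theta a-2\mu\int_0^a w\cosh w\,dw\le\theta a-\mu a^2\le\frac{\theta^2}{4\mu}.$$

Eq. (5) now gives

$$D_\alpha(s+Z\parallel Z)\le\frac{s(s+1)+ts^2}{4\mu}=\frac{\alpha s^2+s}{4\mu}\le\frac{(\alpha+1)s^2}{4\mu}.\qquad\square$$

## Appendix B A USEFUL LEMMA

LEMMA 1. *The mass function $p$ of $Sk(\mu,\mu)$ satisfies, for every $k\in\mathbb Z$,*

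$$\log\frac{p(k-1)}{p(k)}\le\operatorname{arcsinh}\frac{k}{2\mu}.$$

PROOF. Write $Z=U-V$ as in Section 2.1, and let $r=p(k-1)/p(k)$. The Poisson identity $j\Pr[U=j]=\mu\Pr[U=j-1]$, together with the same identity for $V$, gives

$$\mathbb E\big[U\,\mathbf 1_{Z=k}\big]=\mu\,p(k-1),\qquad\mathbb E\big[UV\,\mathbf 1_{Z=k}\big]=\mu^2p(k).$$

Thus $\mathbb E[U\mid Z=k]=\mu r$ and $\mathbb E[UV\mid Z=k]=\mu^2$. Since $V=U-k$ on the event $Z=k$,

$$0\le\operatorname{Var}(U\mid Z=k)=\operatorname{Cov}(U,V\mid Z=k)=\mu^2-\mu r(\mu r-k).$$

Dividing by $2\mu^2r$ gives $\sinh(\log r)=\frac12\left(r-\frac1r\right)\le\frac{k}{2\mu}$. $\square$
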